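\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\id}{\mathrm{id}}

\title{On the Number and Accuracy of Verification Equations\\ for Finite Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For games with $n\ge2$ players and $k\ge2$ strategies each, Liu and Zhu found a linear system with the minimal number $d$ of equations that decides whether a game is potential. This paper determines what a given number of equations can achieve when each is checked up to a tolerance. The distortion of a system is the factor within which its largest residual determines the maximum-norm distance to the potential games. For all $n$, $k$ and $s\ge0$, the least distortion attainable with $d+s$ linear equations is found up to absolute constant factors. For $s=0$ it lies between $(n-2)/3$ and $4n$. It falls to order $\log n$ once a vanishing fraction of suitably chosen equations is added. For fixed $k$ and $\beta>0$, it has order $\log^* n$ when $s=\lfloor k^{(1+\beta)n}\rfloor$. The lower bounds hold for equations with arbitrary real coefficients.
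\end{abstract}

\section{Introduction}

In a potential game, one function on the strategy profiles records the gain from every unilateral deviation (Rosenthal, 1973; Monderer \& Shapley, 1996). A maximizer of this function is a pure Nash equilibrium, and many learning rules converge in such games. These properties persist approximately in games that are close to a potential game (Candogan, Ozdaglar, \& Parrilo, 2013). It is therefore useful to recognize both potential games and games near them.

Exact recognition is well understood. Monderer and Shapley (1996) showed that it suffices to examine the closed paths of length four. Hino (2011) reduced the number of these paths, Sandholm (2010) gave a test based on a decomposition of the game, and Cheng (2014) reduced the problem to the solvability of a linear system, the potential equation. The main theorem of Liu and Zhu (2015) derives from that system an explicit list of
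\begin{equation}\label{eq:d}
d=(n-1)k^n-nk^{n-1}+1
\end{equation}
verification equations for games with $n$ players and $k$ strategies each. No shorter list of linear equations exists, because $d$ is the codimension of the space of potential games. Later criteria use path independence (Sen, 2018) and averaging (Hwang \& Rey-Bellet, 2016). Babichenko, Dobzinski and Nisan (2018) gave a randomized test with low communication.

These criteria address the question whether certain expressions vanish exactly. With measured or rounded payoffs, an equation is accepted when its residual is below a tolerance. One then wants a system that accepts every game within distance $\varepsilon$ of a potential game and rejects every game at distance more than $D\varepsilon$. We call the best such factor $D$ the distortion of the system. Exact verification asks only that $D$ be finite. How many equations are needed for a prescribed $D$?

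In this paper, the least distortion $D(s)$ attainable with $d+s$ equations is determined for all $n,k\ge2$ and $s\ge0$, up to absolute constant factors (Theorem~\ref{thm:main}). With $N=k^n$ and a fixed $\beta>0$, some cases are as follows.
\begin{center}
\begin{tabular}{ll}
number $s$ of additional equations & least distortion $D(s)$\\ \hline
$s=0$ & between $(n-2)/3$ and $4n$\\
$s\le N^{1-\beta}$, with $\beta\le 1$ & $\Theta(n)$\\
$Nn^{-\ln n}\le s+1\le Ne^{\sqrt n}$ & $\Theta(\log n)$\\
$s=\lfloor N^{1+\beta}\rfloor$, with $k$ fixed & $\Theta(\log^* n)$
\end{tabular}
\end{center}
Thus every minimal system loses a factor of order $n$. So does every system that inspects one bi-matrix sub-game at a time, however many equations it has (Remark~\ref{rem:bimatrix}). Since $d\ge N/4$, the third line shows that adding a fraction $4n^{-\ln n}$ of suitable equations reduces the loss to order $\log n$. The last line shows that, for fixed $k$, bounded distortion cannot be reached with a number of equations polynomial in the size of the payoff table. These results describe orders of growth, and the constant in the general upper bound is large.

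The description of a game as a flow on a graph is due to Candogan, Menache, Ozdaglar and Parrilo (2011). In that language our problem concerns a cycle space with the $\ell_1$ norm. The closest work we know is by Dilworth, Kutzarova and Ostrovskii (2023), who study projections onto the cycle spaces of Hamming graphs and find a projection norm linear in $n$ for the cube. Their bounds concern projections, whereas ours concern arbitrary spanning families of the cycle space. The principle that robust tests need redundancy appears for locally testable codes in Ben-Sasson, Guruswami, Kaufman, Sudan and Viderman (2010), with a different notion of robustness. Our upper bound combines direct sums of covering codes (Cohen, Honkala, Litsyn, \& Lobstein, 1997) with the filling of a cycle by successively coarser approximations, as in Young (2013). The use of a nonlinear homogeneous function as an obstruction in Lemma~\ref{lem:triple} is in the spirit of Kalton and Peck (1979).

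Throughout, $\ln^+x=\max\{0,\ln x\}$, and $\log^*n$ is the number of times the logarithm must be applied to bring $n$ to at most $1$. Absolute values of vectors and inequalities between vectors are taken entrywise. We write $\im A$ for the column space of $A$ and $\dist$ for distance in the maximum norm. Linear functionals are identified with their coefficient vectors.

\section{Preliminaries}

Let $n,k\ge2$, let $\cS=\{0,\dots,k-1\}^n$ be the set of profiles, and let $N=k^n$. A game is a vector $c=(c_i(x))\in\R^{nN}$, where $c_i(x)$ is the payoff of player $i$ at $x$. The Hamming distance $h(x,y)$ is the number of players whose strategies differ in $x$ and $y$. A \emph{line} of player $i$ is a set of $k$ profiles that agree outside coordinate $i$.

\begin{defn}[Monderer \& Shapley, 1996]
A game $c$ is \emph{potential} if there are functions $p,\xi_1,\dots,\xi_n$ such that $c_i(x)=p(x)+\xi_i(x_{-i})$ for all $i$ and $x$.
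\end{defn}

The potential games form a subspace $\cP$ of codimension $d$, given by (\ref{eq:d}) (Sandholm, 2010; Liu \& Zhu, 2015). Put $\delta(c)=\dist(c,\cP)$. Then $2\delta(c)$ is the least uniform error with which the differences of one function $p$ reproduce all unilateral gains. This is the measure of nearness used by Candogan et al.\ (2013).

\begin{defn}
A \emph{verification matrix} is a real matrix $A$ with $\ker A=\cP$. Its \emph{distortion} is
\[
\kappa(A)=\sup_{c\notin\cP}\frac{\|Ac\|_\infty}{\delta(c)}\cdot\sup_{c\notin\cP}\frac{\delta(c)}{\|Ac\|_\infty}\ \ge1 .
\]
For an integer $s\ge0$, let $D(s)$ be the infimum of $\kappa(A)$ over all verification matrices with at most $d+s$ rows.
\end{defn}

The first factor equals the largest $\ell_1$ norm of a row. We call $A$ \emph{normalized} if this factor is $1$, which can be arranged by multiplying $A$ by a scalar. In that case
\begin{equation}\label{eq:sandwich}
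\|Ac\|_\infty\le\delta(c)\le\kappa(A)\|Ac\|_\infty .
\end{equation}
Different tolerances for different equations amount to a rescaling of rows, so they are covered by the definition. The definition concerns checking the equations one by one. It does not cover further computation with the whole vector $Ac$, from which $\delta(c)$ could be recovered by linear programming.

A \emph{path} is a sequence $\gamma=(x^0,\dots,x^L)$ in which $x^\nu$ differs from $x^{\nu-1}$ in exactly one coordinate $i_\nu$. Its length is $|\gamma|=L$, and its sum is
\[
I_\gamma(c)=\sum_{\nu=1}^L\big(c_{i_\nu}(x^\nu)-c_{i_\nu}(x^{\nu-1})\big).
\]
If $\gamma$ is closed, then $I_\gamma$ vanishes on $\cP$ and $\|I_\gamma\|_1\le2|\gamma|$. For $|\gamma|>0$ put $\bar I_\gamma=I_\gamma/(2|\gamma|)$. The \emph{standard path} from $x$ to $y$ changes the differing coordinates in increasing order of the players. We denote its sum by $w(x,y)$.

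The next lemma is the usual decomposition of a circulation into cycles.

\begin{lem}\label{lem:cycles}
{\rm(i)} We have $\delta(c)=\max_\gamma\bar I_\gamma(c)$, the maximum being over closed paths.

{\rm(ii)} Every functional $z$ that vanishes on $\cP$ and has $\|z\|_1\le1$ can be written as $\sum_\gamma\lambda_\gamma\bar I_\gamma$, with closed paths of length at most $3n$, weights $\lambda_\gamma\ge0$, and $\sum_\gamma\lambda_\gamma\le3$.
\end{lem}
\begin{proof}
Form the bipartite graph whose vertices are the profiles and the lines. The edge $(i,x)$ joins $x$ to the line of player $i$ through $x$. A functional $z$ vanishes on $\cP$ exactly when its entries sum to zero at every vertex. Orient positive edges towards profiles and negative edges towards lines. Then $|z|$ is a circulation, hence a nonnegative combination of directed simple cycles. Such a cycle has $2|\gamma|$ edges and signed indicator $I_\gamma$, where $\gamma$ is its sequence of profiles. Thus $z=\sum\lambda_\gamma\bar I_\gamma$ with $\lambda_\gamma\ge0$ and $\sum\lambda_\gamma=\|z\|_1$. Since $\delta(c)$ is the maximum of $z(c)$ over such $z$ with $\|z\|_1\le1$, statement (i) follows.

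For (ii), traverse a closed path $\gamma$ of length $L$ exactly $n$ times, and cut the result into $L$ pieces of length $n$. Close each piece through the profile $0$, using the standard paths from its endpoints to $0$. The added paths cancel in the sum. The resulting closed paths $\gamma'$ have length at most $3n$, and $\bar I_\gamma=\sum_{\gamma'}\frac{|\gamma'|}{nL}\bar I_{\gamma'}$, with total weight at most $3$.
\end{proof}

Let $V(r)$ be the number of profiles in a Hamming ball of radius $r$. Define
\[
H(r)=r\ln\frac{ekn}{r}\quad(0<r\le n),\qquad H(0)=0 .
\]
The function $H$ is increasing, $H(r)\ge r\ln(ek)$, and $H(n)>\ln N$. For integers $j\ge1$ and $1\le r\le n$,
\begin{equation}\label{eq:ball}
V(jr)\le e^{jH(r)} .
\end{equation}
Indeed, with $\eta=r/(kn)$ we have $V(jr)\eta^{jr}\le(1+(k-1)\eta)^n\le e^r$.

We use two standard facts.

\begin{lem}[Auerbach; see Lindenstrauss \& Tzafriri, 1977]\label{lem:auerbach}
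Every finite-dimensional normed space has a basis of unit vectors in which each vector of norm at most $1$ has all its coordinates in $[-1,1]$.
\end{lem}

\begin{lem}[see Alon \& Spencer, 2008, Theorem 1.2.2]\label{lem:dom}
A regular graph of degree $v-1\ge2$ has a dominating set containing at most a fraction $(1+\ln v)/v$ of its vertices.
\end{lem}

\section{Minimal verification systems}

In this section we treat systems with exactly $d$ equations. The lower bound rests on the following lemma, which is stated in a form that also applies to redundant systems.

Put $\chi(0)=1$ and $\chi(j)=-1$ for $j\ne0$. For a set $T$ of players, put $\chi_T(x)=\prod_{i\in T}\chi(x_i)$.

\begin{lem}\label{lem:triple}
Let $A$ be a normalized verification matrix and let $3\le b\le n$. Write profiles as $(x,y)$, where $x$ lists the strategies of the first $b$ players, and fix a value $y^*$ of $y$. For every three-element set $T\subseteq\{1,\dots,b\}$ and every $i\in T$, let a game $g^{T,i}$ be given. Assume that
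\begin{itemize}
\item[\rm(a)] $\sum_{i\in T}g^{T,i}\in\cP$ for every $T$;
\item[\rm(b)] $\sum_{l\le b,\ l\ne i,j}|g^{\{i,j,l\},l}|\le1$ for all distinct $i,j\le b$;
\item[\rm(c)] at the profiles $(x,y^*)$, the game $g^{T,i}$ pays $\chi_T(x)$ to player $i$ and $0$ to the other players of $T$.
\end{itemize}
Then there are vectors $v^{ijl}$, indexed by the ordered triples of distinct players in $\{1,\dots,b\}$, such that, with $T=\{i,j,l\}$,
\begin{equation}\label{eq:vsize}
|v^{ijl}|\le|Ag^{T,i}|+|Ag^{T,j}|+3|Ag^{T,l}|,
\end{equation}
and
\begin{equation}\label{eq:triple}
b-2\le\kappa(A)\big(3+(b-2)\bar\varepsilon\big).
\end{equation}
Here $\bar\varepsilon$ is the average of $\varepsilon_{ijl}=\dist(v^{ijl},\im A)$ over the ordered triples.
\end{lem}
\begin{proof}
Suppose that $\eta_1+\eta_2+\eta_3=0$. Consider the three closed intervals with centers $\eta_1-\eta_2$, $\eta_2-\eta_3$, $\eta_3-\eta_1$ and respective radii $3|\eta_3|$, $3|\eta_1|$, $3|\eta_2|$. The first two meet, because their centers differ by $3|\eta_2|\le3|\eta_1|+3|\eta_3|$. By symmetry every two meet, so all three have a common point.

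By (a), we may apply this to each entry of $Ag^{T,i}$, $Ag^{T,j}$, $Ag^{T,l}$. We obtain vectors $v^{ijl}=v^{jli}=v^{lij}$ such that
\begin{equation}\label{eq:helly}
\big|Ag^{T,i}-Ag^{T,j}-v^{ijl}\big|\le3|Ag^{T,l}|
\end{equation}
for every ordered triple. This gives (\ref{eq:vsize}). Choose games $f^{ijl}=f^{jli}=f^{lij}$ with $\|Af^{ijl}-v^{ijl}\|_\infty=\varepsilon_{ijl}$.

Fix $i\ne j$. For $x\in\{0,1\}^b$, define the game
\[
F^x=\sum_{l\ne i,j}\chi(x_l)\big(g^{T,i}-g^{T,j}-f^{ijl}\big),\qquad T=\{i,j,l\}.
\]
The rows of $A$ have $\ell_1$ norm at most $1$, so (b) gives $\sum_l|Ag^{\{i,j,l\},l}|\le1$. By (\ref{eq:helly}) and (\ref{eq:sandwich}),
\[
\delta(F^x)\le\kappa(A)\Big(3+\sum_l\varepsilon_{ijl}\Big).
\]
Consider the four-cycle functional
\[
Q^x(c)=\frac18\sum_{x'}\chi(x'_i)\chi(x'_j)\,(c_i-c_j)(x',y^*),
\]
where $x'$ runs over the four points of $\{0,1\}^b$ that agree with $x$ outside $\{i,j\}$. It vanishes on $\cP$ and has $\ell_1$ norm $1$. Hence $Q^x(F^x)\le\delta(F^x)$.

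Let $x$ be uniform on $\{0,1\}^b$. For every game $c$,
\[
\mathbb E\big[\chi(x_l)Q^x(c)\big]=\tfrac12\,\mathbb E\big[\chi_T(x)(c_i-c_j)(x,y^*)\big].
\]
By (c), this equals $1$ for $c=g^{T,i}-g^{T,j}$. Therefore
\[
b-2-\frac12\sum_l\mathbb E\big[\chi_T(x)(f^{ijl}_i-f^{ijl}_j)(x,y^*)\big]\le\kappa(A)\Big(3+\sum_l\varepsilon_{ijl}\Big).
\]
Now average over the ordered pairs $(i,j)$. The three rotations of a triple share one game $f$, and $(f_i-f_j)+(f_j-f_l)+(f_l-f_i)=0$. The terms containing $f$ thus cancel, and (\ref{eq:triple}) remains.
\end{proof}

\begin{thm}\label{thm:minimal}
For all $n,k\ge2$,
\[
\frac{n-2}{3}\le D(0)\le4n .
\]
\end{thm}
\begin{proof}
For the lower bound we may assume $n\ge3$. A verification matrix has rank $d$, so one with $d$ rows is surjective. Apply Lemma~\ref{lem:triple} with $b=n$, letting $g^{T,i}$ pay $\chi_T(x)$ to player $i$ and $0$ to everyone else. The sum over $i\in T$ has potential $\chi_T$, and (b) and (c) are clear. Since $\bar\varepsilon=0$, we get $n-2\le3\kappa(A)$.

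For the upper bound we use path independence (cf.\ Sen, 2018). Given $i$ and $x$ with $x_i\ne0$, let $o$ be $x$ with coordinate $i$ set to $0$, and put
\[
E_{i,x}=c_i(x)-c_i(o)+w(x,0)-w(o,0).
\]
This is the sum of a closed path of length at most $2n$. It is identically zero when $i$ is the first nonzero coordinate of $x$. Discarding these $N-1$ functionals leaves $n(N-N/k)-(N-1)=d$. With $p=-w(\cdot,0)$, we have $E_{i,x}=c_i(x)-p(x)-(c_i(o)-p(o))$, and the last bracket depends only on $x_{-i}$. Hence $\delta(c)\le\max|E_{i,x}|$. The rows $E_{i,x}/(4n)$ have $\ell_1$ norm at most $1$ and give distortion at most $4n$.
\end{proof}

\begin{rem}
The same proof applies when player $i$ has $k_i\ge2$ strategies. In that case $N=\prod_ik_i$ and $d=\sum_i(N-N/k_i)-N+1$.
\end{rem}

\begin{rem}\label{rem:bimatrix}
A \emph{bi-matrix sub-game} is obtained by fixing the strategies of all but two players. Liu and Zhu (2015) observed that a game is potential exactly when all these sub-games are. If each row of $A$ involves only the payoffs of one such sub-game, then $\kappa(A)\ge n-1$, whatever the number of rows. This applies in particular to the tests of Monderer and Shapley (1996) and Hino (2011).

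To see this, let $x_i'=\min\{x_i,1\}$ and $c_i(x)=x'_i\sum_{j<i}x'_j$. In a sub-game of players $i<j$, transfer the amount $\frac12(x'_i-\frac12)(x'_j-\frac12)$ from $j$ to $i$. This changes payoffs by $1/8$ and makes the sub-game potential. A potential sub-game extends to a potential game, so $\|Ac\|_\infty\le1/8$ for normalized $A$. Now start at $0$, let players $1,\dots,n$ switch to $1$ in this order, and let them return to $0$ in the same order. This closed path has length $2n$ and sum $\binom n2$. Hence $\delta(c)\ge(n-1)/8$.
\end{rem}

\section{General verification systems}

In this section $s\ge0$ is arbitrary. The answer involves two integers, $t$ and $J$, depending on $n$, $k$ and $s$.

Let $t$ be the largest integer in $[0,n]$ with
\begin{equation}\label{eq:t}
H(t)\le\ln^+\frac{N}{s+1}.
\end{equation}
Thus $t<n$, and $t$ is roughly the radius of a ball containing $N/(s+1)$ profiles. Next put $u=\ln^+\frac{s+1}{N}$ and $a_0=1$. As long as $a_j<n$, define
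\begin{equation}\label{eq:scales}
q_j=2+\Big\lfloor\frac{u}{3H(a_j)}\Big\rfloor,\qquad a_{j+1}=q_ja_j .
\end{equation}
Let $J$ be the first index with $a_J\ge n$. Then $1\le J\le\lceil\log_2n\rceil$, and
\begin{equation}\label{eq:q}
3H(a_j)+u\le3q_jH(a_j)\le6H(a_j)+u .
\end{equation}
We fix the constant $K=10^8$. When $n\ge K$, let $R$ be the last index with $a_R\le n/K$. Since $2^{27}>K$, we have $R<J\le R+28$.

We prove two lower bounds and then a matching upper bound. The first lower bound says that few dependencies among the rows cannot remove the obstruction of Lemma~\ref{lem:triple} at many places at once.

\begin{prop}\label{prop:t}
$t\le109\,D(s)$.
\end{prop}
\begin{proof}
Let $b=\lfloor t/10\rfloor$. If $b\le2$, the claim follows from $D(s)\ge1$. Assume $b\ge3$, and let $A$ be a normalized verification matrix with at most $d+s$ rows.

Choose a maximal set $Y\subseteq\{0,\dots,k-1\}^{n-b}$ with pairwise distances greater than $2b$. We have $bk^b\le e^{H(b)}$ and $H(b)\le\frac{1+\ln10}{10}H(t)\le\frac13H(t)$. By (\ref{eq:ball}) and (\ref{eq:t}),
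\[
|Y|\ge\frac{k^{n-b}}{V(2b)}\ge bNe^{-3H(b)}\ge bs .
\]

For $y^*\in Y$, put $\varphi(y)=\max\{0,1-h(y,y^*)/b\}$. Define a game $g^{T,i}_{y^*}$ by the following payoffs at $(x,y)$.
\begin{itemize}
\item Player $i$ receives $\varphi(y)\chi_T(x)$, and the other players among the first $b$ receive $0$.
\item A player $\mu>b$ receives $\frac13(\varphi(y)-\varphi(y'))\chi_T(x)$, where $y'$ is $y$ with the strategy of $\mu$ replaced by its value in $y^*$.
\end{itemize}
The sum over $i\in T$ has potential $\varphi(y)\chi_T(x)$, so condition (a) of Lemma~\ref{lem:triple} holds. Payoffs of the players $\mu>b$ are at most $1/(3b)$ in absolute value, which gives (b). Condition (c) is clear.

These games vanish unless $h(y,y^*)\le b$. Games with different $y^*$ therefore have disjoint supports, and $\sum_{y^*}|Ag^{T,i}_{y^*}|\le1$. By (\ref{eq:vsize}), the vectors supplied by the lemma satisfy
\begin{equation}\label{eq:five}
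\sum_{y^*\in Y}|v^{ijl}_{y^*}|\le5 .
\end{equation}

The space $\{\omega:\omega^{\mathrm T}A=0\}$ has dimension at most $s$. Give it the $\ell_1$ norm, and let $(\omega_\nu)$ be a basis as in Lemma~\ref{lem:auerbach}. By duality, every vector $v$ satisfies
\[
\dist(v,\im A)=\max\{\omega^{\mathrm T}v:\ \omega^{\mathrm T}A=0,\ \|\omega\|_1\le1\}\le\sum_\nu|\omega_\nu^{\mathrm T}v| .
\]
With (\ref{eq:five}), this gives $\sum_{y^*}\dist(v^{ijl}_{y^*},\im A)\le5s$ for each triple. Hence some $y^*$ has $\bar\varepsilon\le5s/|Y|\le5/b$. Now (\ref{eq:triple}) yields $b-2\le8\kappa(A)$, and so $t\le10b+9\le109\,\kappa(A)$.
\end{proof}

The second lower bound uses a game concentrated around a random path. It is far from $\cP$, but a fixed closed path is very unlikely to detect this.

\begin{prop}\label{prop:J}
$J\le176\,D(s)$.
\end{prop}
\begin{proof}
If $n<K$, then $J\le27$ and the claim is clear. Assume $n\ge K$, and let $A$ be a normalized verification matrix with at most $d+s$ rows.

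\emph{Step 1: the game.}
Let $n'=\lfloor n/2\rfloor$, and draw a path $\zeta^0,\dots,\zeta^{n'}$ as follows. The profile $\zeta^0$ is uniform. At each step, a uniformly chosen player who has not yet moved switches to a uniformly chosen different strategy. Put
\[
\theta(x)=h(x,\zeta^0),\qquad\rho(x)=\min_\nu h(x,\zeta^\nu).
\]
Both functions change by at most $1$ in one step of a path. For $0\le j\le R+1$, define
\[
\phi_j(x)=\min\big\{1,\max\{0,\,2-\rho(x)/a_j\}\big\},
\]
and let $\Phi=\sum_{j=0}^R\phi_j$. Then $0\le\phi_j\le\phi_{j+1}\le1$. The intervals $[a_j,2a_j]$ have disjoint interiors, so
\begin{equation}\label{eq:slope}
\sum_{j=0}^{R+1}a_j|\phi_j(x)-\phi_j(y)|\le1\qquad\text{whenever }h(x,y)=1 .
\end{equation}
Let $c_i(x)=\Phi(x)$ if $x_i\ne\zeta^0_i$, and $c_i(x)=0$ otherwise. Note that $\|c\|_\infty\le R+1\le n$.

\emph{Step 2: $\delta(c)\ge R/4$.}
Follow the path from $\zeta^0$ to $\zeta^{n'}$, and then undo its moves in the order in which they were made. Each forward step gains $R+1$. A backward step loses the value of $\Phi$ at its starting profile. After $\nu$ backward steps we have $\rho\ge\min\{\nu,n'-\nu\}$. Hence $\phi_j$ is nonzero at no more than $4a_j$ of these starting profiles. The total loss is at most $4\sum_{j\le R}a_j\le8n/K\le n'$. This closed path has length $2n'$ and sum at least $n'R$, so Lemma~\ref{lem:cycles}(i) gives the claim.

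\emph{Step 3: good paths have small sums.}
For a closed path $\gamma=(x^0,\dots,x^L)$ and $j\le R$, let
\[
\Theta_j=\{\theta(x^\nu):\ \rho(x^\nu)\le2a_j\}.
\]
Call $\gamma$ \emph{good} if $|\Theta_j|\le22a_{j+1}$ for all $j\le R$. We show that a good path satisfies $|\bar I_\gamma(c)|\le12$.

Write $\Delta_\nu f=f(x^\nu)-f(x^{\nu-1})$. The gain at step $\nu$ differs from $\Phi(x^{\nu-1})\Delta_\nu\theta$ by at most $|\Delta_\nu\Phi|\le1$. Let $\theta_j(x)$ be the number of elements of $\Theta_j$ not exceeding $\theta(x)$. Then $|\Delta_\nu\theta_j|\le1$ and $0\le\theta_j\le22a_{j+1}$. If $\phi_j(x^{\nu-1})>0$, both $\theta(x^{\nu-1})$ and $\theta(x^\nu)$ lie in $\Theta_j$, and so $\Delta_\nu\theta_j=\Delta_\nu\theta$. Summation by parts around $\gamma$ gives
\[
\sum_\nu\phi_j(x^{\nu-1})\Delta_\nu\theta
=\sum_\nu(\phi_j-\phi_{j+1})(x^{\nu-1})\,\Delta_\nu\theta_j-\sum_\nu\theta_j(x^\nu)\,\Delta_\nu\phi_{j+1}.
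\]
Sum over $0\le j\le R$. The first terms contribute at most $L$ in absolute value, since $\sum_j(\phi_{j+1}-\phi_j)\le1$. The second terms contribute at most $22L$, by (\ref{eq:slope}). Thus $|I_\gamma(c)|\le24L$.

\emph{Step 4: a fixed path is very likely to be good.}
Fix a closed path $\gamma$ with $|\gamma|\le3n$ and an index $j\le R$. Write $a=a_j$ and $q=q_j$. If $|\Theta_j|>22qa$, then $\Theta_j$ contains $q+1$ values with consecutive gaps of at least $22a$. Since $\theta(\zeta^\nu)=\nu$, there are then profiles $y^0,\dots,y^q$ on $\gamma$ and indices $\nu_0,\dots,\nu_q$ in $[0,n']$ such that
\begin{equation}\label{eq:witness}
h(y^i,\zeta^{\nu_i})\le2a\quad(0\le i\le q),\qquad\nu_i-\nu_{i-1}\ge18a\quad(1\le i\le q).
\end{equation}
Each pair $(y^i,\nu_i)$ can be chosen in at most $3n^2\le e^{2H(1)}\le e^{2H(a)}$ ways.

Fix these pairs. The profile $\zeta^{\nu_0}$ is uniform on $\cS$. For $i\ge1$, put $\nu=\nu_{i-1}$ and $l=\nu_i-\nu$, so that $18a\le l\le(n-\nu)/2$. Given $\zeta^0,\dots,\zeta^\nu$, the profile $\zeta^{\nu_i}$ is uniform on a set of size
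\[
\binom{n-\nu}{l}(k-1)^l\ge\binom{n-\nu}{18a}(k-1)^{18a}\ge\Big(\frac{kn}{72a}\Big)^{18a}\ge e^{9H(a)} .
\]
The last inequality holds because $ekn/a\ge K\ge(72e)^2$. Each ball in (\ref{eq:witness}) contains at most $e^{2H(a)}$ profiles. A union bound, together with $q\ge2$ and (\ref{eq:q}), gives
\[
\Pr\big[|\Theta_j|>22a_{j+1}\big]\le\frac{e^{(4(q+1)-9q)H(a)}}{N}\le\frac{e^{-3qH(a)}}{N}\le\frac{e^{-u}}{N(ekn)^3}.
\]
Hence $\gamma$ fails to be good with probability at most $ne^{-u}N^{-1}(ekn)^{-3}$.

\emph{Step 5: all rows at once.}
Decompose each row $z$ of $A$ as in Lemma~\ref{lem:cycles}(ii), before the random path is drawn. Step 3 and the bound $\|c\|_\infty\le n$ give
\[
|z(c)|\le36+n\sum_{\gamma\text{ not good}}\lambda_\gamma .
\]
There are at most $d+s\le2nNe^u$ rows. By Step 4, the sum of the last term over all rows has expectation at most $6/(ek)^3<1$. Some outcome therefore has $\|Ac\|_\infty\le37$. By Step 2, $\kappa(A)\ge R/148$, and so $J\le R+28\le176\,\kappa(A)$.
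\end{proof}

For the upper bound we need maps that send $\cS$ onto a sparse set while moving each profile only a little.

\begin{lem}\label{lem:round}
Let $r$ be an integer with $1\le r\le n/K$, and let $X$ be a set of at least $\lfloor n/2\rfloor$ players. There is a map $\sigma:\cS\to\cS$ that reads and changes only the coordinates in $X$ and satisfies
\[
h(x,\sigma x)\le16r,\qquad h(\sigma x,\sigma y)\le3h(x,y),\qquad|\sigma\cS|\le Ne^{-8H(r)} .
\]
Moreover, one can choose a base profile $o_\Lambda$ on every line $\Lambda$ with the following property. For each $x\notin\sigma\cS$, the first step of the standard path from $x$ to $\sigma x$ runs along some line $\Lambda$ to $o_\Lambda$, and $\sigma o_\Lambda=\sigma x$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{prop}\label{prop:upper}
$D(s)\le10^9(t+J)$.
\end{prop}
\begin{proof}
If $t+1>n/K$, Theorem~\ref{thm:minimal} gives $D(s)\le4n\le4K(t+J)$. Assume that $t+1\le n/K$.

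\emph{Step 1: the maps.}
Put $\ell_j=a_j$ for $j\le R$, and $\ell_{R+1}=a_R\lfloor n/(Ka_R)\rfloor$. Then $\ell_{j+1}/\ell_j$ is a positive integer not exceeding $q_j$, and $n/(2K)\le\ell_{R+1}\le n/K$. For $0\le j\le R+1$, put $r_j=\max\{t+1,\ell_j\}$.

Split the players into two halves. Let $\sigma_j$ be the map of Lemma~\ref{lem:round} with $r=r_j$, acting on the first half for even $j$ and on the second half for odd $j$. Let $\sigma_{-1}=\id$ and $\pi_j=\sigma_{j-1}\sigma_j$. Consecutive maps $\sigma_j$ act on disjoint coordinates, so they commute and $h(\pi_jx,\pi_jy)\le3h(x,y)$. For $j\le R$, both $\pi_jy$ and $\pi_{j+1}y$ are determined by $\sigma_jy$, and they are at distance at most $32r_{j+1}$.

\emph{Step 2: the equations.}
For maps $\pi,\pi':\cS\to\cS$, define
\[
E_{\pi,\pi'}(y^0,\dots,y^q)=\sum_{\nu=1}^qw(\pi y^{\nu-1},\pi y^\nu)+w(\pi y^q,\pi'y^q)-w(\pi'y^0,\pi'y^q)-w(\pi y^0,\pi'y^0).
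\]
This is the sum of a closed path. We use four families of these functionals. The base profiles $o_\Lambda$ are those of $\pi_0=\sigma_0$, and $0$ denotes the constant map.
\begin{itemize}
\item[(F1)] $E_{\id,\pi_0}(o_\Lambda,x)$, for each line $\Lambda$ and each $x\in\Lambda\setminus\{o_\Lambda\}$. The path has length at most $36r_0$.
\item[(F2)] $E_{\pi_0,\pi_0}(y^0,y^1,y^2)$, for $y^0,y^1,y^2$ on a common line. The length is at most $9$.
\item[(F3)] For $0\le j\le R$ and $q=\ell_{j+1}/\ell_j$, all $E_{\pi_j,\pi_{j+1}}(y^0,\dots,y^q)$ with $h(y^{\nu-1},y^\nu)\le\ell_j$ for every $\nu$. The length is at most $6\ell_{j+1}+64r_{j+1}\le70r_{j+1}$.
\item[(F4)] $E_{\pi_{R+1},0}(y^0,y^1)$, for $h(y^0,y^1)\le\ell_{R+1}$. The length is at most $3n$.
\end{itemize}
Within each family, and for each $j$ in (F3), discard repetitions and zero functionals. Divide the remaining functionals by twice the stated length bound, and take them as the rows of $A$. Every row vanishes on $\cP$ and has $\ell_1$ norm at most $1$.

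\emph{Step 3: the number of rows.}
Put $B_j=Ne^{u-2H(r_j)}$. Family (F1) is indexed by $n(N-N/k)=d+N-1$ pairs. By the last part of Lemma~\ref{lem:round}, each $x\notin\sigma_0\cS$ gives one pair whose functional is zero. So (F1) contributes at most $d-1+|\sigma_0\cS|\le d+B_0$ rows.

Family (F2) contributes at most $|\sigma_0\cS|V(3)^2\le B_0$ rows. A member of (F3) is determined by $\sigma_jy^0,\dots,\sigma_jy^q$. By (\ref{eq:ball}) and (\ref{eq:q}), the number of members for a given $j$ is at most
\[
|\sigma_j\cS|\,V(3\ell_j)^{q_j}\le Ne^{-8H(r_j)}e^{6H(\ell_j)+u}\le B_j .
\]
Likewise, (F4) contributes at most $|\sigma_{R+1}\cS|V(3\ell_{R+1})\le B_{R+1}$ rows.

We have $Ne^{u-H(r_j)}\le s+1$. For $s+1\ge N$ this follows from the definition of $u$, and otherwise from $r_j\ge t+1$ and the maximality of $t$. Also $e^{-H(r_j)}\le K^{-r_j}$, where $r_0\ge1$ and $r_j\ge j$. The number of rows therefore exceeds $d$ by at most
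\[
2B_0+\sum_{j=0}^{R+1}B_j\le(s+1)\Big(\frac3K+\sum_{j\ge1}K^{-j}\Big)<s+1 .
\]
Hence $A$ has at most $d+s$ rows.

\emph{Step 4: the distortion.}
Let $\varepsilon=\|Ac\|_\infty$, and let $\gamma=(x^0,\dots,x^L)$ be a closed path. Repeating $\gamma$ does not change $\bar I_\gamma$, so we may assume that $\ell_{R+1}$ divides $L$. For $0\le j\le R+1$, put
\[
\Gamma_j=\sum_{\nu=1}^{L/\ell_j}w\big(\pi_jx^{(\nu-1)\ell_j},\,\pi_jx^{\nu\ell_j}\big).
\]
The connecting terms cancel around $\gamma$, so $I_\gamma-\Gamma_0=\sum_\nu E_{\id,\pi_0}(x^{\nu-1},x^\nu)$. For $x,y$ on a line with base profile $o$, we have $w(x,y)=w(o,y)-w(o,x)$, and hence
\[
E_{\id,\pi_0}(x,y)=E_{\id,\pi_0}(o,y)-E_{\id,\pi_0}(o,x)-E_{\pi_0,\pi_0}(o,x,y).
\]
Since $E_{\id,\pi_0}(o,o)=0$, families (F1) and (F2) give $|I_\gamma-\Gamma_0|\le2L\varepsilon(72r_0+9)$.

In the same way, $\Gamma_j-\Gamma_{j+1}$ is a sum of $L/\ell_{j+1}$ members of (F3), and $\Gamma_{R+1}$ is a sum of $L/\ell_{R+1}$ members of (F4). Therefore
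\[
|\bar I_\gamma(c)|\le\varepsilon\Big(81(t+1)+70\sum_{j=0}^R\frac{r_{j+1}}{\ell_{j+1}}+6K\Big).
\]
As $r_{j+1}\le\ell_{j+1}+t$ and $\ell_{j+1}\ge2^j$, the sum over $j$ is at most $J+2t$. Lemma~\ref{lem:cycles}(i) now gives $\delta(c)\le10^9(t+J)\|Ac\|_\infty$. In particular $\ker A=\cP$, and $\kappa(A)\le10^9(t+J)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $n,k\ge2$ and $s\ge0$ be integers, and let $t$ and $J$ be defined by {\rm(\ref{eq:t})} and {\rm(\ref{eq:scales})}. The least distortion attainable with at most $d+s$ linear verification equations satisfies
\[
\frac{t+J}{285}\le D(s)\le10^9\,(t+J).
\]
The upper bound is attained by a system in which every equation is a multiple of a closed-path sum.
\end{thm}
\begin{proof}
Combine Propositions~\ref{prop:t}, \ref{prop:J} and \ref{prop:upper}.
\end{proof}

\begin{cor}\label{cor:regimes}
{\rm(i)} If $0<\beta\le1$ and $s\le N^{1-\beta}$, then $D(s)=\Theta(n)$, with constants depending only on $\beta$.

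{\rm(ii)} If $Nn^{-\ln n}\le s+1\le Ne^{\sqrt n}$, then $D(s)=\Theta(\log n)$, with absolute constants.

{\rm(iii)} If $k$ and $\beta>0$ are fixed and $s=\lfloor N^{1+\beta}\rfloor$, then $D(s)=\Theta(\log^*n)$ as $n\to\infty$.
\end{cor}
\begin{proof}
(i) The upper bound follows from Theorem~\ref{thm:minimal}. For the lower bound we may assume $n\ge2/\beta$, so that $\ln(N/(s+1))\ge\frac\beta2n\ln k$. For a sufficiently small $\eta>0$ depending only on $\beta$, we have $H(\eta n)=\eta n(\ln k+\ln(e/\eta))\le\frac\beta2n\ln k$. Hence $t+J\ge\eta n$.

(ii) We have $t\le H(t)\le\ln^2n\le e\sqrt n$. Thus $H(t)\ge\frac t2\ln n$, and so $t\le2\ln n$. Since $u\le\sqrt n$, we also have $a_{j+1}\le2a_j+\sqrt n$. By induction, $a_j+\sqrt n\le2^j(1+\sqrt n)$. Hence $\frac12\log_2n\le J\le\lceil\log_2n\rceil$.

(iii) Here $t=0$ and $u=\Theta(n)$. Put $y_j=n/a_j$. While $y_j>1$, formula (\ref{eq:scales}) gives $q_j=\Theta(y_j/(1+\ln y_j))$, and hence $y_{j+1}=\Theta(1+\ln y_j)$. As long as $y_j$ exceeds a suitable constant, it follows that $y_{j+1}\ge\ln\ln y_j$ and $y_{j+2}\le\ln y_j$. Below that constant, the inequality $y_{j+1}\le y_j/2$ ends the recursion in a bounded number of steps. Therefore $J=\Theta(\log^*n)$.
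\end{proof}

\begin{rem}
The constants have not been optimized. In particular, the proof of Proposition~\ref{prop:upper} departs from the minimal system of Theorem~\ref{thm:minimal} only when $n\ge K$, so it is not proposed as a practical test for small games.
\end{rem}

\section{An example}

\begin{exmp}
Let $n=3$ and $k=2$, so that $\cS$ is a cube and $d=5$. Orient its six faces consistently, and let $f_1,\dots,f_6$ be the values of $\bar I_\gamma(c)$ on their boundaries. These numbers can take any values with sum zero. A simple closed path $\gamma$ divides the faces into two sets. If $F$ is either one, then
\[
|\bar I_\gamma(c)|=\frac4{|\gamma|}\Big|\sum_{j\in F}f_j\Big| .
\]
By the proof of Lemma~\ref{lem:cycles}, $\delta(c)$ is the largest of these quantities.

The coefficient matrix in the example of Liu and Zhu (2015) tests five faces, say $f_1,\dots,f_5$. Suppose these are at most $\varepsilon$ in absolute value. Choosing $F$ to avoid the sixth face gives $\delta(c)\le5\varepsilon$, with equality when $f_1=\dots=f_5=\varepsilon$. This minimal system has distortion $5$.

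Now add the equation $f_6=0$, which is redundant for exact verification. A simple closed path that is not a face has length at least $6$, and one of its sides has at most three faces. Hence $\delta(c)\le2\varepsilon$, and Remark~\ref{rem:bimatrix} shows that the factor $2$ is attained. One additional equation thus lowers the distortion from $5$ to $2$. Testing all simple closed paths lowers it to $1$.
\end{exmp}

\section{Conclusions}

For games in which all players have the same number of strategies, the trade-off between the number of linear verification equations and their distortion in the maximum norm has been determined up to absolute constant factors. The best minimal systems have distortion of order $n$. A vanishing fraction of additional equations reduces this to order $\log n$. For fixed $k$, no number of equations polynomial in the size of the payoff table makes it bounded. It remains open to find the sharp constant in Theorem~\ref{thm:minimal}, and to extend Theorem~\ref{thm:main} to strategy sets of unequal sizes.

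\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alon, N., \& Spencer, J. H. (2008). \emph{The Probabilistic Method} (3rd ed.). Wiley.
\item Babichenko, Y., Dobzinski, S., \& Nisan, N. (2018). The communication complexity of local search. arXiv:1804.02676.
\item Ben-Sasson, E., Guruswami, V., Kaufman, T., Sudan, M., \& Viderman, M. (2010). Locally testable codes require redundant testers. \emph{SIAM Journal on Computing}, 39(7), 3230--3247.
\item Candogan, O., Menache, I., Ozdaglar, A., \& Parrilo, P. A. (2011). Flows and decompositions of games: harmonic and potential games. \emph{Mathematics of Operations Research}, 36(3), 474--503.
\item Candogan, O., Ozdaglar, A., \& Parrilo, P. A. (2013). Dynamics in near-potential games. \emph{Games and Economic Behavior}, 82, 66--90.
\item Cheng, D. (2014). On finite potential games. \emph{Automatica}, 50(7), 1793--1801.
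\item Cohen, G., Honkala, I., Litsyn, S., \& Lobstein, A. (1997). \emph{Covering Codes}. North-Holland.
\item Dilworth, S. J., Kutzarova, D., \& Ostrovskii, M. I. (2023). Cycle spaces: invariant projections and applications to transportation cost. arXiv:2305.12582.
\item Hino, Y. (2011). An improved algorithm for detecting potential games. \emph{International Journal of Game Theory}, 40(1), 199--205.
\item Hwang, S.-H., \& Rey-Bellet, L. (2016). Simple characterizations of potential games and zero-sum games. arXiv:1602.04410.
\item Kalton, N. J., \& Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem. \emph{Transactions of the American Mathematical Society}, 255, 1--30.
\item Lindenstrauss, J., \& Tzafriri, L. (1977). \emph{Classical Banach Spaces I}. Springer.
\item Liu, X., \& Zhu, J. (2015). On potential equations of finite games. arXiv:1504.07342.
\item Monderer, D., \& Shapley, L. S. (1996). Potential games. \emph{Games and Economic Behavior}, 14, 124--143.
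\item Rosenthal, R. W. (1973). A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory}, 2, 65--67.
\item Sandholm, W. H. (2010). Decompositions and potentials for normal form games. \emph{Games and Economic Behavior}, 70, 446--456.
\item Sen, D. (2018). Potential games, path independence and Poisson's binomial distribution. MPRA Paper No.\ 84409.
\item Young, R. (2013). Filling inequalities for nilpotent groups through approximations. \emph{Groups, Geometry, and Dynamics}, 7, 977--1011.
\end{list}

\section*{Appendix: Proof of Lemma \ref{lem:round}}

Choose $16r$ disjoint blocks in $X$, each containing $b=\lfloor n/(32r)\rfloor\ge n/(64r)$ players. The Hamming graph on $\{0,\dots,k-1\}^b$ is regular of degree $v-1$, where $v=1+b(k-1)$. Put $\tau=ekn/r$. Then $\tau\ge K$ and $\tau/(128e)\le v\le\tau$. By Lemma~\ref{lem:dom}, this graph has a dominating set $W$ of density at most
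\[
\frac{1+\ln v}{v}\le\frac{128e(1+\ln\tau)}{\tau}\le\tau^{-1/2},
\]
where the last inequality holds for all $\tau\ge10^8$.

Fix a linear order on $W$, and define $\sigma$ block by block. A block word in $W$ is left unchanged. Any other block word is replaced by the first element of $W$ at distance $1$ from it. Coordinates outside the blocks are unchanged.

At most one coordinate changes in each block, so $h(x,\sigma x)\le16r$. If $h(x,y)=1$, then $\sigma x$ and $\sigma y$ differ within at most one block, and there in at most three coordinates, or else in one coordinate outside the blocks. The triangle inequality gives $h(\sigma x,\sigma y)\le3h(x,y)$ in general. The image of $\sigma$ has density at most $\tau^{-8r}=e^{-8H(r)}$.

Let $\Lambda$ be a line of a player who belongs to a block. If some profile on $\Lambda$ has its word for that block in $W$, let $o_\Lambda$ be the profile with the first such word. In all other cases choose $o_\Lambda$ arbitrarily.

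For $x\notin\sigma\cS$, the first step of the standard path to $\sigma x$ corrects one block by moving along a line $\Lambda$. Every element of $W$ that occurs in this block on $\Lambda$ is at distance $1$ from the block word of $x$. The step therefore ends at the first of them, that is, at $o_\Lambda$. The other blocks are unchanged, so $\sigma o_\Lambda=\sigma x$. \hfill$\Box$

\end{document}
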